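# A SHORT PROOF OF THE ERROR ESTIMATE FOR A MODIFIED STEEPEST DESCENT METHOD WITH EXACT DATA UNDER A HÖLDER-TYPE SOURCE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** George and Sabari stated the estimate $\|x_k-\hat x\|=O(k^{-\nu})$ for a steepest descent method with frozen derivative and step size parameter $q$, under a Hölder-type source condition with $0<2\nu<\frac12-q$. We prove it by one elementary lemma and one induction. The data are exact, the derivative satisfies their factorization condition with their smallness bound, and the solution and the iterates lie in the ball where that condition holds. Their proof uses the last requirement tacitly, and it is automatic when the solution lies in the concentric ball of half the radius. The new proof avoids an invalid summation in the original one, gives an explicit constant, and covers all $0<\nu\le\frac14$ and $0<q\le\frac12$.

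*Key words and phrases.* nonlinear ill-posed problem; steepest descent method; Hölder-type source condition; convergence rate.

## 1. Introduction

Let $X,Y$ be real Hilbert spaces (in the complex case, take real parts of inner products), and let $F:\operatorname{dom}F\subseteq X\to Y$ be Fréchet differentiable. The task is to approximate a solution $\hat x$ of the possibly ill-posed equation

$$F(x)=y \tag{1.1}$$

from the exact data $y$ and an initial guess $x_0\ne\hat x$. Write $K=F'(x_0)$ and $A=K^*K$.

Neubauer and Scherzer [8] found a rate for the steepest descent method under a source condition with exponent $\frac12$. George and Sabari treated the same exponent in [2], with the derivative frozen at $x_0$. To reach smaller exponents, they introduced in [3] the method

$$x_{k+1}=x_k+\alpha_ks_k,\qquad s_k=-K^*(F(x_k)-y),\qquad \alpha_k=\frac{\|s_k\|^2}{\|A^qs_k\|^2}. \tag{1.2}$$

If some $x_k$ equals $\hat x$, the method stops and we regard all later iterates as equal to $\hat x$. The hypotheses in [3] are the source condition

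$$x_0-\hat x=A^\nu v\quad\text{for some }v\in X \tag{1.3}$$

and the following condition on a ball $B(x_0,\rho)\subseteq\operatorname{dom}F$.

- $(\mathcal A_1)$ For all $x,x'\in B(x_0,\rho)$ there is a bounded linear operator $R(x,x')$ on $Y$ such that $F'(x)=R(x,x')F'(x')$ and $\|R(x,x')-I\|\le C\|x-x'\|$.

Put $B=\|A^{\frac12-q}\|$ and $D=\big(\sqrt{1+4B^2}-(B^2+1)\big)/B^2$. The only properties of $D$ we need are

$$B^2(1+D)^2=2(1-D),\qquad D<1. \tag{1.4}$$

The main result of [3], its Theorem 2.3, asserts that

$$\|x_k-\hat x\|\le\tilde Ck^{-\nu}\qquad\text{if}\quad 0<q<\tfrac12,\quad 0<2\nu<\tfrac12-q,\quad 0<C\rho<D. \tag{1.5}$$

The argument in [3] proves that the error decreases, then bounds $\|A^{-\nu}(x_k-\hat x)\|$, and finally applies a lemma of Gilyazov [4]. Two points in it need attention.

First, the second step and the constant $\tilde C$ depend on a bound

$$\sum_i\sqrt{\alpha_i}\,\|K(x_i-\hat x)\|\le M<\infty, \tag{1.6}$$

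which is inferred in [3, (2.15)] from the summability of the squares of these terms. The inference is invalid, and (1.6) can fail even for linear $F$ (Example 4.1). We know of no earlier complete proof of (1.5).

Second, the estimates [3, (2.6), (2.7)] use that $\hat x$ and $x_k$ lie in $B(x_0,\rho)$, although the theorem does not list this hypothesis. We state it explicitly, since without some such hypothesis (1.5) is false (Example 4.2).

Our proof uses neither $A^{-\nu}$ nor Gilyazov's lemma. It follows the accumulated residual $w_k=\sum_{i<k}\alpha_i(F(x_i)-y)$ and establishes a single inequality, (2.9), which contains the rate.

Several ingredients have precedents. Monotonicity of the error is the usual first step; see [5] and [3, Lemma 2.1]. An auxiliary sequence in $Y$ like $w_k$, and the expansion of its squared norm, are used by Jin [6] for Landweber-type methods with source exponent $\frac12$. Jin and Wang [7] estimate its continuous analogue for linear problems under weaker source conditions. Using (1.3) through a variational inequality, as in (2.2), is also standard [1]. What we add is the invariant (2.9), together with the use of $(\mathcal A_1)$ in both orders of its arguments, which lets the induction close on the whole range $C\rho\le D$.

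Section 2 contains the entire proof of the rate. Section 3 gives two supplements: a version in which $(\mathcal A_1)$ holds on $B(x_0,2\rho)$, and the particular constant $\tilde C$ of [3] whenever it is finite. Section 4 contains the two examples.

## 2. Convergence analysis of method (1.2)

The only outside result used here is the interpolation inequality

$$\|A^{\theta\sigma}x\|\le\|x\|^{1-\theta}\|A^\sigma x\|^\theta\qquad(\sigma>0,\ 0<\theta<1), \tag{2.1}$$

which is Hölder's inequality for the spectral measure of $A$ at $x$. Recall that $\|A^{1/2}x\|=\|Kx\|$. Set

$$e_k=x_k-\hat x,\qquad r_k=F(x_k)-y,\qquad w_k=\sum_{i<k}\alpha_ir_i .$$

By (1.2) and (1.3), $K^*w_k=A^\nu v-e_k$. Taking the inner product with $e_k$ and using (2.1) gives

$$\langle w_k,Ke_k\rangle\le\|v\|\,\|e_k\|^{1-2\nu}\|Ke_k\|^{2\nu}-\|e_k\|^2\qquad(0<\nu<\tfrac12). \tag{2.2}$$

In particular, $Ke_k\ne0$ whenever $e_k\neq0$.

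**LEMMA 2.1.** *Assume $(\mathcal A_1)$ and (1.3), with $0<\nu\le\frac14$, $0<q\le\frac12$ and $0<C\rho\le D$. If $\hat x,x_k\in B(x_0,\rho)$ and $x_k\ne\hat x$, then $\alpha_k$ is well defined, $\alpha_k\ge\|A\|^{-2q}$, and*

$$\|r_k-Ke_k\|\le D\|Ke_k\|, \tag{2.3}$$

$$\|e_k\|^2-\|e_{k+1}\|^2\ge D\alpha_k\|Ke_k\|^2, \tag{2.4}$$

$$\alpha_k\|r_k\|^2\le2(1-D)\|e_k\|^2. \tag{2.5}$$

*Proof.* For $a,b\in Y$,

$$\|a-b\|\le D\|b\|\quad\Longrightarrow\quad\|a\|^2\le(1+D)\langle a,b\rangle, \tag{2.6}$$

because $(1+D)\langle a,b\rangle-\|a\|^2=D\|b\|^2-(1-D)\langle a-b,b\rangle-\|a-b\|^2\ge0$.

Omit the index $k$, and put $p=\langle r,Ke\rangle=-\langle s,e\rangle$. We have $r=\int_0^1f_t\,dt$ with $f_t=F'(\hat x+te)e$. Apply $(\mathcal A_1)$ to the points $\hat x+te$ and $x_0$, in both orders:

$$\|f_t-Ke\|\le D\|Ke\|,\qquad\|Ke-f_t\|\le D\|f_t\|.$$

The first inequality integrates to (2.3), to which we apply (2.6). For the second, we apply (2.6) first and then integrate. The results are

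$$\|r\|^2\le(1+D)p,\qquad\|Ke\|^2\le(1+D)p. \tag{2.7}$$

Thus $p>0$ and $s\ne0$. Since $\|s\|^2=-\langle r,Ks\rangle\le B\|r\|\|A^qs\|$, the step size is well defined, and

$$\alpha\ge\|A\|^{-2q},\qquad\alpha\|s\|^2\le B^2\|r\|^2. \tag{2.8}$$

By (2.7) and (1.4), it follows that $\alpha\|s\|^2\le\frac{2(1-D)}{1+D}\,p$. Hence

$$\|e_k\|^2-\|e_{k+1}\|^2=\alpha\big(2p-\alpha\|s\|^2\big)\ge\frac{4D}{1+D}\,\alpha p\ge\frac{4D}{(1+D)^2}\,\alpha\|Ke\|^2,$$

which gives (2.4). Also $\alpha p^2\le\alpha\|s\|^2\|e\|^2\le\frac{2(1-D)}{1+D}\,p\,\|e\|^2$. Dividing by $p$ and using (2.7) gives (2.5). □

**THEOREM 2.2.** *Assume $(\mathcal A_1)$ and (1.3), with $0<\nu\le\frac14$, $0<q\le\frac12$ and $0<C\rho\le D$. Suppose that $\hat x$ and the iterates (1.2) lie in $B(x_0,\rho)$; this is automatic if $\hat x\in B(x_0,\rho/2)$. Then*

$$\|x_k-\hat x\|\le\frac{5\|v\|}{D}\left(\frac{2\|A\|^{2q}}{D}\right)^{\nu}k^{-\nu}\qquad(k\ge1).$$

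*Proof.* If $\hat x\in B(x_0,\rho/2)$, then (2.4) gives inductively $\|e_k\|\le\|e_0\|$, and so $x_k\in B(x_0,\rho)$.

Fix $L\ge5\|v\|/D$. As long as $e_k\ne0$, put $t_k=D\sum_{i<k}\alpha_i$ and $T_k=(L/\|e_k\|)^{1/\nu}$. We claim that

$$\|w_k\|^2+\tfrac12t_k\|e_k\|^2\le T_k\|e_k\|^2. \tag{2.9}$$

This implies $T_k\ge\frac12t_k\ge\frac12D\|A\|^{-2q}k$, which for $L=5\|v\|/D$ is the theorem.

For $k=0$ the left side of (2.9) vanishes. Assume (2.9) for some $k$ with $e_{k+1}\ne0$. Omit the index $k$ and put $z=\sqrt T\,\|Ke\|/\|e\|$. We compare the changes of the two sides from $k$ to $k+1$.

The right side is $\varphi(\|e\|^2)$, where $\varphi(\xi)=L^{1/\nu}\xi^{1-1/(2\nu)}$ is convex and $\varphi'(\|e\|^2)=-(\frac1{2\nu}-1)T\le-T$. By (2.4), it increases by at least

$$TD\alpha\|Ke\|^2=D\alpha\|e\|^2z^2 .$$

For the left side, (2.2) gives $\langle w,Ke\rangle\le(\frac D5z^{2\nu}-1)\|e\|^2$. The induction hypothesis gives $\|w\|\le\sqrt T\|e\|$, so $\langle w,r-Ke\rangle\le Dz\|e\|^2$ by (2.3). By $\|e_{k+1}\|\le\|e_k\|$ and (2.5), the left side therefore increases by at most

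$$2\alpha\langle w,r\rangle+\alpha^2\|r\|^2+\tfrac12D\alpha\|e\|^2\le D\alpha\|e\|^2\Big[\tfrac25z^{2\nu}+2z-\tfrac32\Big].$$

Since $z^{2\nu}\le1+|z-1|\le\frac54+(z-1)^2$, the bracket is at most $\frac12+(z-1)^2+2z-\frac32=z^2$. So (2.9) holds for $k+1$. □

**REMARK 2.3.** *The condition $2\nu<\frac12-q$ forces $\nu<\frac14$, so Theorem 2.2 covers every choice of $\nu$, $q$ and $C\rho$ in (1.5). It also covers $q=\frac12$, which is the method of [2]; there $B=1$ and $D=\sqrt5-2$.*

## 3. Supplementary convergence rate results for method (1.2)

Lemma 2.1 of [3] places the iterates in $B(x_0,2\rho)$. One may therefore read the hypotheses of [3] as saying that $\hat x\in B(x_0,\rho)$ and that $(\mathcal A_1)$ holds on $B(x_0,2\rho)$, still with $C\rho<D$. The rate holds on this reading too.

**PROPOSITION 3.1.** *Let $\hat x\in B(x_0,\rho)$, let $(\mathcal A_1)$ hold on $B(x_0,2\rho)\subseteq\operatorname{dom}F$, and let $0<C\rho<D$. Assume (1.3), with $0<\nu\le\frac14$ and $0<q\le\frac12$. Then the iterates (1.2) remain in $B(x_0,2\rho)$, and $\|x_k-\hat x\|=O(k^{-\nu})$.*

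*Proof.* Suppose $0<\|e_k\|\le\|e_0\|$, and put $u=Ke_k\neq0$ and $b=F'(\hat x)e_k$. Condition $(\mathcal A_1)$ and the integral formula for $r_k$ give

$$\|b-u\|\le D\min\{\|b\|,\|u\|\},\qquad\|r_k-b\|\le\tfrac D2\|b\|.$$

In particular $\|u\|,\|r_k\|\le2\|b\|$. With $c=(1-D)(2+D)=2-D-D^2$, we obtain

$$2\langle r_k,u\rangle\ge\|b\|^2+\|u\|^2-\|b-u\|^2-D\|b\|\|u\|\ge c\|b\|\|u\|>0.$$

So $s_k\ne0$, and (2.8) follows as before. By (1.4),

$$B^2\|r_k\|^2\le B^2\big(1+\tfrac D2\big)^2(1+D)\|b\|\|u\|=c\,\frac{2+D}{2+2D}\|b\|\|u\|.$$

Consequently

$$\|e_k\|^2-\|e_{k+1}\|^2\ge\frac{cD}{2+2D}\,\alpha_k\|b\|\|u\|.$$

By induction, the errors decrease and the iterates remain in $B(x_0,2\rho)$. We may assume that the method does not stop. Summing over $k$ shows that $Ke_k\to0$ and $\sum_k\alpha_k\|r_k\|\|Ke_k\|<\infty$.

Next we show that $e_k\to0$. Put $W_k=\sum_{i<k}\alpha_i\|r_i\|\ge\|w_k\|$. If $\inf_k\|e_k\|>0$, then (2.2) gives $W_k\|Ke_k\|\ge\gamma$ for some $\gamma>0$ and all large $k$. Then $W_k\to\infty$, and

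$$\alpha_k\|r_k\|\|Ke_k\|\ge\gamma\,\frac{W_{k+1}-W_k}{W_k}\ge\gamma\log\frac{W_{k+1}}{W_k}$$

contradicts the summability just shown.

Now choose $k_0$ so that $\rho'=\rho+\|e_{k_0}\|\le 2\rho$ satisfies $C\rho'\le D$. Lemma 2.1 applies with radius $\rho'$ for every $k\ge k_0$. Take $L\ge5\|v\|/D$ so large that (2.9) holds at $k_0$, and start the induction of Theorem 2.2 there. □

The constant displayed in [3] is $\tilde C=[2(\nu+1)]^\nu\epsilon^{-\nu}Z$, where $M$ is as in (1.6) and

$$Z=\|v\|+\|A^{\frac12-\nu-q}\|(1+C\rho)M,\qquad\epsilon=\frac{2(1-C\rho)-B^2(1+C\rho)^2}{\|A\|^{2q}} .$$

The next result recovers this constant when $M$ exists. It also shows that the existence of $M$ forces a source condition stronger than (1.3).

**PROPOSITION 3.2.** *In the setting of Theorem 2.2, suppose that $2\nu<\frac12-q$, that $C\rho<D$, and that (1.6) holds. Then $x_0-\hat x$ lies in the range of $A^{\frac12-q}$, and*

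$$\|x_k-\hat x\|\le(2\nu/\epsilon)^\nu Zk^{-\nu}\le\tilde Ck^{-\nu}\qquad(k\ge1).$$

*Proof.* By the polar decomposition of $K$, we can write $s_k=A^{1/2}a_k$ with $\|a_k\|\le\|r_k\|$. Two applications of (2.1) with $\sigma=\frac12+q$ give $\|s_k\|\|A^qa_k\|\le\|a_k\|\|A^qs_k\|$. The proof of (2.3) gives that inequality with $C\rho$ in place of $D$. Hence $h_k=\alpha_kA^qa_k$ satisfies

$$e_{k+1}-e_k=A^{\frac12-q}h_k,\qquad\|h_k\|\le\sqrt{\alpha_k}\,\|r_k\|\le(1+C\rho)\sqrt{\alpha_k}\,\|Ke_k\|.$$

Thus $\sum_k\|h_k\|\le(1+C\rho)M$. Since $e_k\to0$, we get $e_0=-A^{\frac12-q}\sum_kh_k$, which is the first assertion.

We also get $e_k=A^\nu v_k$ with $\|v_k\|\le Z$. Then $\|e_k\|^2\le Z\|A^\nu e_k\|$, so $\|Ke_k\|^2\ge Z^{-1/\nu}\|e_k\|^{2+1/\nu}$ by (2.1). By (2.8) and the sharper form of (2.3),

$$\|e_k\|^2-\|e_{k+1}\|^2\ge\alpha_k\big(2\langle r_k,Ke_k\rangle-B^2\|r_k\|^2\big)\ge\epsilon\|Ke_k\|^2 .$$

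As long as $e_{k+1}\ne0$, convexity of $\xi\mapsto\xi^{-1/(2\nu)}$ now gives

$$\|e_{k+1}\|^{-1/\nu}-\|e_k\|^{-1/\nu}\ge\frac{\epsilon}{2\nu}Z^{-1/\nu}.$$

Summing proves the estimate. □

## 4. Examples

The first example shows that (1.6) does not follow from the hypotheses.

**EXAMPLE 4.1.** Let $X=Y=\ell^2$, and let $F$ be the diagonal linear operator with entries $1/n$. Take $y=\hat x=0$, $x_0=(1/n)_{n\ge1}$, $q=\frac14$ and $\nu=\frac1{10}$. Then (1.3) holds with $v=(n^{-4/5})$, and $(\mathcal A_1)$ holds with $R=I$, $\rho=3$ and $C=\frac1{20}$. Moreover $\hat x\in B(x_0,\rho/2)$, $2\nu<\frac12-q$ and $C\rho<D=\sqrt5-2$.

Theorem 2.2 gives $\|x_k\|=O(k^{-1/10})$. But $x_0$ is not in the range of $A^{1/4}$, since $(n^{-1/2})\notin\ell^2$. By Proposition 3.2, the series in (1.6) diverges.

The second example shows that $\hat x\in B(x_0,\rho)$ is not enough when $(\mathcal A_1)$ is known only on $B(x_0,\rho)$.

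**EXAMPLE 4.2.** Let $F:\mathbb R\to\mathbb R$ be smooth and strictly increasing with bounded derivative, such that $F(x)=\frac32x$ for $x\ge-\frac14$ and $F(-\frac12)=-\frac32$. Take $y=\hat x=0$, $x_0=1$, $\rho=\frac65$ and $q=\frac14$. Then $B^2=\frac32$, so $D>0$. Condition (1.3) holds for every $\nu$. Since $F$ is linear on $B(x_0,\rho)$, condition $(\mathcal A_1)$ holds there for every $C>0$.

Method (1.2) becomes $x_{k+1}=x_k-F(x_k)$. Its first step leaves the ball, and the iterates $1,-\frac12,1,-\frac12,\dots$ do not converge.

## References

[1] Andreev R, Elbau P, de Hoop M. V, Qiu L and Scherzer O, Generalized convergence rates results for linear inverse problems in Hilbert spaces, arXiv:1409.7610 (2014).

[2] George S and Sabari M, Convergence rate results for steepest descent type method for nonlinear ill-posed equations, Appl. Math. Comput., 294 (2017), 169–179.

[3] George S and Sabari M, Error estimate for modified steepest descent method for nonlinear ill-posed problems under Hölder-type source condition, Mathematical Inverse Problems, 4 (2017), No. 1, 1–11.

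[4] Gilyazov S. F, Iterative solution methods for inconsistent linear equations with non self-adjoint operators, Moscow Univ. Comp. Math. Cyb., 1, 8–13 (as quoted in [3]).

[5] Hanke M, Neubauer A and Scherzer O, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, Numer. Math., 72 (1995), 21–37.

[6] Jin Q, Convergence rates of Landweber-type methods for inverse problems in Banach spaces, arXiv:2411.09113 (2024).

[7] Jin Q and Wang W, Dual gradient flow for solving linear ill-posed problems in Banach spaces, arXiv:2209.05682 (2022).

[8] Neubauer A and Scherzer O, A convergence rate result for a steepest descent method and a minimal error method for the solution of nonlinear ill-posed problems, Z. Anal. Anwend., 14 (1995), No. 2, 369–377.
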